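# Updating Isotonic Regression under Lipschitz Constraint: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lipschitz pool adjacent violators (LPAV) algorithm fits a monotonic function of bounded slope to $N$ weighted observations in $O(N^2)$ time, and a later algorithm needs only $O(N\log N)$. Without the bound on the slope, the fit can also be kept up to date in polylogarithmic time when an observation changes.

In this paper, we study the cost of such updates when the slope is bounded, for integer data of polylogarithmic bit length. Up to polylogarithmic factors, we achieve time $N^u$ per update and $N^{1-u/2}$ per query for any $0\le u<2/3$, and time $N^{2/3}$ per update with constant time per query. We then prove that no method with polynomial preprocessing improves these exponents, unless satisfiability of Boolean formulas with $n$ variables and size $2^{o(n)}$ can be decided in time $O(2^{(1-\gamma)n})$ for some $\gamma>0$. The lower bound uses unequal weights and spacings and a single Lipschitz constant.

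**Keywords** Isotonic regression · Lipschitz constraint · Dynamic algorithms · Conditional lower bound

## 1 Introduction

A regression is often computed many times from data that differ very little. Observations are corrected or reweighted, and after each change one wants the fitted value at a few points. The relevant costs are then those of an *update*, which changes one number in the data, and of a *query*, which asks for one fitted value.

For isotonic regression under complete ordering, both operations are cheap. The pool adjacent violators (PAV) solution [1] consists of the slopes of the lower convex hull of the cumulative sums of the data. An update translates a final segment of these sums. The hull tree of Overmars and van Leeuwen [2], with each node stored in its own coordinates, therefore supports updates and queries in polylogarithmic time.

Yeganova and Wilbur [3] added an upper bound on the slope and solved the resulting problem in $O(N^2)$ time by the LPAV algorithm. Agarwal, Phillips and Sadri [4] reduced the time to $O(N\log N)$, and the problem has become a subroutine for learning single-index models [5, 6]. Their data structure can append and remove observations at one end of the sequence. For changes at arbitrary positions, we know of no earlier bound better than recomputation, and of no polynomial lower bound.

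In this paper, we show that the Lipschitz constraint, which costs at most a logarithmic factor in a single fit, is conditionally much more expensive under updates. For integer data of polylogarithmic bit length we obtain the following times, up to polylogarithmic factors.

| Update | Query |
|---|---|
| $N^u$, for any $0\le u<2/3$ | $N^{1-u/2}$ |
| $N^{2/3}$ | $1$ |

Our main result is that this table is optimal for weighted data and polynomial preprocessing, under a hypothesis of Abboud, Hansen, Vassilevska Williams and Williams [7]:

**(F)** There is no $\gamma>0$ such that satisfiability of Boolean formulas with $n$ variables and size $2^{o(n)}$ can be decided in time $O(2^{(1-\gamma)n})$.

Under (F), the best query exponent thus falls linearly from $1$ to $2/3$ and then jumps to $0$. In particular, updates and queries cannot both take time $O(N^{2/3-\varepsilon})$.

We do not assume the strong exponential time hypothesis, which is contradicted by recently announced algorithms for conjunctive normal forms of bounded width; see [8] and the account in [9]. Hypothesis (F) concerns arbitrary formulas of subexponential size, and to our knowledge it is open. A deterministic algorithm refuting it would show that $\mathsf{E}^{\mathsf{NP}}$ has no formulas of size $2^{o(n)}$ [7, Corollary 1 and Sect. 6].

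Several tools are borrowed. The view of partial residual sums as forces is from [3], and compositions of affine maps are used in [4]. Absorbing the preprocessing by reusing one small instance is due to Abboud and Vassilevska Williams [10]. Erasing an intermediate value by computing it again goes back to Bennett [11].

Section 2 formulates the problem and shows that $m$ consecutive constraints have only $O(m^2)$ patterns of activity. Section 3 derives the data structure. Section 4 shows that the regression can simulate a nonlinear difference equation. Section 5 makes this equation evaluate a formula and proves the lower bound. Some remarks close the paper.

## 2 Forces and Trajectories

Given data $\{(s_i,w_i,p_i)\}_{i=1}^N$ with $s_1<\dots<s_N$, and slope bounds $\lambda_k\ge0$, put $\delta_k=\lambda_k(s_{k+1}-s_k)$. The problem of [3] is

$$\min \sum_{i=1}^N w_i(p_i-y_i)^2, \tag{1}$$

$$\text{s.t.}\quad 0\le y_{k+1}-y_k\le\delta_k,\quad k=1,\dots,N-1. \tag{2}$$

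We denote its solution by $y^*$ and call the pair $[k,k+1]$ *junction* $k$. The numbers $w_i\ge1$, $p_i$ and $\delta_k$ are integers of absolute value less than $2^\beta$, where $\beta\ge\log N$. An update replaces one of them, and a query returns one $y_i^*$ exactly.

Time is measured on a random access machine with logarithmic cost, and $\tilde O$ hides factors polynomial in $\beta$. Logarithms are to base 2. For a statement $P$, we write $[P]=1$ if $P$ holds and $[P]=0$ otherwise.

Define the *forces* $U_k=\sum_{i\le k}w_i(y_i-p_i)$, with $U_0=0$. Take $y_1$ and the increments $y_{k+1}-y_k$ as variables. The corresponding derivatives of (1) are $2U_N$ and $2(U_N-U_k)$. Hence a feasible $y$ is optimal if and only if $U_N=0$ and, at every junction,

$$U_k>0\ \Rightarrow\ y_{k+1}-y_k=\delta_k,\qquad U_k<0\ \Rightarrow\ y_{k+1}-y_k=0. \tag{3}$$

Clipping $y$ to $[\min p_i,\max p_i]$ preserves (2), so $|y_i^*|<2^\beta$. The optimal forces therefore satisfy $|U_k^*|<B$, where $B=2^{3\beta+1}$. Between two consecutive zeros of $U^*$, the increments are integers and the weighted residuals sum to zero. Thus each $y_i^*$ is a fraction with denominator at most $\sum w_i<B$.

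A *trajectory* on an interval of indices is any sequence of *states* $(y_k,U_k)$ satisfying (2), (3) and

$$U_k=U_{k-1}+w_k(y_k-p_k). \tag{4}$$

At the first index $k$ of the interval, (4) serves to define $U_{k-1}$. No boundary conditions are imposed.

**Lemma 2.1** *Let $(y,U)$ and $(y',U')$ be trajectories on the same interval.*

(a) *If $y_i>y_i'$ and $U_i>U_i'$, then $y_k>y_k'$ and $U_k>U_k'$ for all $k\ge i$.*

(b) *If $y_i>y_i'$ and $U_{i-1}<U_{i-1}'$, then $y_k>y_k'$ and $U_{k-1}<U_{k-1}'$ for all $k\le i$.*

*Proof* If $U_k>U_k'$, then $U_k>0$ or $U_k'<0$. By (2) and (3), the trajectory with the larger force has at least as large an increment at that junction. In (a), this gives $y_{i+1}>y_{i+1}'$, and then (4) gives $U_{i+1}>U_{i+1}'$. In (b), it gives $y_{i-1}>y_{i-1}'$, and then (4) gives $U_{i-2}<U_{i-2}'$. Both claims follow by induction. □

Trajectories can be generated by the maps

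$$T_k(y,U)=\bigl(y^+,\ U+w_{k+1}(y^+-p_{k+1})\bigr),\qquad y^+=y+\delta_k[U>0].$$

Each $T_k$ is a bijection of the plane, since it slides a half-plane along its boundary and then applies an invertible affine map. For an interval $I$ of junctions, let $T_I$ be the result of applying the maps $T_k$, $k\in I$, in increasing order.

**Theorem 2.1** *For an interval $I$ of $m$ junctions, one can build in time $\tilde O(m^2)$ a table that evaluates $T_I$ and $T_I^{-1}$ in time $\tilde O(1)$. The table applies to every state with $O(\beta)$-bit rational coordinates whose trajectory has nonzero force at all junctions of $I$.*

*Proof* Prescribe a strict sign for the force at each junction of $I$. The initial states producing these signs form an open convex polygon, possibly unbounded, on which $T_I$ is affine. Call the nonempty polygons *cells*. They are disjoint and cover the plane except for parts of finitely many lines. The same holds for their images, because $T_I$ is a piecewise affine bijection.

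Let us count the cells. Append junction $k$ to the $j$ junctions preceding it. A cell is cut in two only if its image meets the line $U_k=0$. On this line $U_{k-1}=-w_k(y_k-p_k)$. By Lemma 2.1(b), each of the $j$ earlier forces is then a strictly decreasing function of $y_k$. At most $j+1$ strict sign patterns occur on the line, so at most $j+1$ cells are cut. A cut adds one cell and at most four sides. Hence $I$ has $O(m^2)$ cells, with $O(m^2)$ sides in total.

To construct them, split $I$ into halves $I_1,I_2$ and treat these recursively. Overlay the images of the cells of $I_1$ with the cells of $I_2$. The faces of the overlay are exactly the images under $T_{I_1}$ of the cells of $I$, so the overlay has complexity $O(m^2)$. A plane sweep finds it, together with the two polygons containing each face, in $O(m^2\log m)$ operations [12, Chap. 2].

Mapping each face backward and forward gives the cells of $I$, their images and their affine maps. We assemble both families into planar subdivisions by sorting the sides along their supporting lines. We then prepare both for point location, which takes $O(m^2\log m)$ operations and gives $O(\log m)$ operations per search [13]. All lines and maps have integer coefficients of $O(\beta)$ bits. The costs of the levels of the recursion decrease geometrically, and their sum is $\tilde O(m^2)$. □

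## 3 Maintaining the Solution

Fix a power of two $b\le N$, and store the table of every dyadic interval of at most $b$ junctions. This takes time $\tilde O(Nb)$. An update changes at most one map $T_k$, and hence at most one table of each length. These tables are rebuilt in time $\tilde O(b^2)$.

An interval of $m$ junctions is a disjoint union of $O(1+m/b+\log b)$ stored intervals. A trajectory with nonzero forces can therefore be followed across it, in either direction, in time $\tilde O(1+m/b)$. The optimal trajectory may have many zero forces, so we locate it by comparison with trajectories that have none.

**Lemma 3.1** *Let $0\le a<i<c\le N+1$. Suppose that $y_a^*$ is known if $a\ge1$, and that $y_c^*$ is known if $c\le N$. Then $y_i^*$ can be found in time $\tilde O(1+(c-a)/b)$.*

*Proof* Put $D=5B^2$. We take trial values $y$ in $\mathbb Z/D$ and trial forces in $(\mathbb Z+\frac12)/D$. The maps $T_k$ and their inverses preserve this grid, so no force vanishes.

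Fix a trial value $y\in[-B,B]$. Call a trial force $U$ *high* if the trajectory with $(y_i,U_i)=(y,U)$ has $y_c>y_c^*$, or has $U_N>0$ in the case $c=N+1$. Otherwise call it *low*. By Lemma 2.1(a),

$$y>y_i^*,\ U>U_i^*\ \Rightarrow\ U\text{ is high};\qquad y<y_i^*,\ U<U_i^*\ \Rightarrow\ U\text{ is low}.$$

These implications remain true if we declare $B+\frac1{2D}$ high and its negative low. Bisection then finds a low force whose successor on the grid is high. Let $\bar U$ be the midpoint of these two forces. Then $\bar U\le U_i^*+\frac1{2D}$ if $y>y_i^*$, and $\bar U\ge U_i^*-\frac1{2D}$ if $y<y_i^*$.

Similarly, call $V$ high if the trajectory with $y_i=y$ and $U_{i-1}=V$ has $y_a<y_a^*$, or has $U_0>0$ in the case $a=0$. By Lemma 2.1(b), the same procedure gives $\bar V$ such that $\bar V\ge U_{i-1}^*-\frac1{2D}$ if $y>y_i^*$, and $\bar V\le U_{i-1}^*+\frac1{2D}$ if $y<y_i^*$.

Put $\hat y=p_i+(\bar U-\bar V)/w_i$. Since $y_i^*=p_i+(U_i^*-U_{i-1}^*)/w_i$ and $w_i\ge1$, we obtain

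$$y>y_i^*+1/D\ \Rightarrow\ y>\hat y,\qquad y<y_i^*-1/D\ \Rightarrow\ y<\hat y.$$

An outer bisection finds a trial value with $y\le\hat y$ whose successor violates this inequality. This value is within $2/D<1/(2B^2)$ of $y_i^*$. Only one fraction with denominator at most $B$ is that close, and continued fractions recover it. In all, $O(\beta^2)$ trajectories have been followed. □

**Theorem 3.1** *After preprocessing in time $\tilde O(Nb)$, the solution of (1), (2) can be maintained deterministically with either of the following worst-case bounds:*

(a) *$\tilde O(b^2)$ per update and $\tilde O(N/b)$ per query;*

(b) *$\tilde O(b^2+N/b)$ per update and $\tilde O(1)$ per query.*

*Proof* For (a), apply Lemma 3.1 with $a=0$ and $c=N+1$.

For (b), we also recompute $y^*$ at all multiples of $b$ after each update. We treat the middle multiple first and recurse on both sides, always taking for $a$ and $c$ the nearest indices already treated. There are $O(\log N)$ levels, each of cost $\tilde O(N/b)$. A query then either reads a stored value or applies Lemma 3.1 with $c-a\le b$. □

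Choosing $b=\Theta(N^{u/2})$ in (a) and $b=\Theta(N^{1/3})$ in (b) gives the table of Sect. 1.

## 4 Simulating a Difference Equation

We now turn to the lower bound. Write $\Delta^2h_c=h_{c+1}-2h_c+h_{c-1}$. Fix $L\ge1$ and put $R=16(L+1)^2$. A *system* consists, for $c=1,\dots,L$, of a nonempty finite set $\Omega_c$ of positive integers and of functions $f_c:\Omega_c\to\mathbb Z$ and $a_c:\Omega_c\to\{0,1\}$ such that

$$|f_c(h)-f_c(h')|\le\frac{|h-h'|}{2R},\qquad h,h'\in\Omega_c. \tag{5}$$

Let $S$ be a power of two that bounds $L$, all elements of the sets $\Omega_c$, and all values $|f_c(h)|$. A *control* is a vector $\sigma\in\mathbb Z^L$ with $|\sigma_c|<S$. A *path* for $\sigma$ is a sequence with $h_0=h_{L+1}=0$ and

$$h_c\in\Omega_c,\qquad \Delta^2h_c=f_c(h_c)+\sigma_c,\qquad c=1,\dots,L. \tag{6}$$

We want the regression to compute $\sum_c a_c(h_c)$. The obstacle is that (3) makes an increment a nondecreasing function of the force, whereas $f_c$ need not be monotonic. We remove it by a discrete form of the classical Liouville change of variables. Put

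$$\varphi_c=R-c^2\quad(0\le c\le L+1),\qquad v_c=\varphi_ch_{c+1}-\varphi_{c+1}h_c\quad(0\le c\le L).$$

Then $R/2\le\varphi_c\le R$ and, since $\Delta^2\varphi_c=-2$,

$$v_c-v_{c-1}=\varphi_c\Delta^2h_c+2h_c,\qquad \frac{v_c}{\varphi_c\varphi_{c+1}}=\frac{h_{c+1}}{\varphi_{c+1}}-\frac{h_c}{\varphi_c}. \tag{7}$$

The new term $2h_c$ supplies the missing monotonicity. Indeed, the function

$$G_c(h)=2h+\varphi_cf_c(h)+a_c(h)$$

is strictly increasing on $\Omega_c$, because (5) gives $G_c(h')-G_c(h)\ge\frac32(h'-h)-1>0$ for $h'>h$. Finally, put $C=2RS$.

**Theorem 4.1** *For every system and control one can construct data with $\lambda_k=1$ for all $k$, with integer entries of $O(\log S)$ bits, and with*

$$N=1+\sum_{c=1}^L\bigl(|\Omega_c|+\log S+2\bigr)$$

*points. Only the $p_i$ depend on the control, and changing one $\sigma_c$ changes $O(\log S)$ of them. Whenever the control has a path $h$,*

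$$y_N^*-y_1^*=CL-\varphi_0h_1-\varphi_{L+1}h_L+\sum_{c=1}^La_c(h_c). \tag{8}$$

*Proof* Put $E=C(L+1)N$ and $Q=R^2(E+1)$. The data contain $L+1$ *heavy* points, numbered $0,\dots,L$, which include the first and the last data point. Heavy point $c$ has observed value $Cc$ and weight $\lceil Q/(\varphi_c\varphi_{c+1})\rceil$.

The junctions between heavy points $c-1$ and $c$ form *column* $c$. Let $\Omega_c=\{\omega_1<\dots<\omega_m\}$. Each junction of the column receives a bound $\delta$ and a *threshold* $\tau$, in the following order.

| Junction | Bound $\delta$ | Threshold $\tau$ |
|---|---|---|
| first | $C+G_c(\omega_1)-\varphi_cS-1$ | $0$ |
| one for each $j=2,\dots,m$ | $G_c(\omega_j)-G_c(\omega_{j-1})$ | $\lfloor Q(\omega_j-\frac12)/\varphi_c\rfloor$ |
| one for each $j=0,\dots,\log S$ | $\varphi_c2^j$ | $0$ if bit $j$ of $\sigma_c+S$ is 1, otherwise $QS$ |
| last | $1$ | $0$ |

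All bounds are positive integers, and we set $s_1=0$ and $s_{k+1}=s_k+\delta_k$. A point $k$ lying between two junctions of the same column is *light*, with $w_k=1$ and $p_k=\tau_k-\tau_{k-1}$. The claims about size and about changes of $\sigma_c$ are immediate. Note that the observed values of the light points $i\le k$ sum to $\tau_k$.

Let $h$ be a path. Call a junction of column $c$ *on* if $\tau<Qh_c/\varphi_c$, and *off* otherwise. The junctions that are on are the first, the last, those with $\omega_j\le h_c$, and those whose bit is 1. Every junction of the column satisfies

$$|Qh_c/\varphi_c-\tau|\ge Q/(2R)-1. \tag{9}$$

By (6) and (7), the bounds of the junctions that are on sum to

$$C+G_c(h_c)+\varphi_c\sigma_c=C+v_c-v_{c-1}+a_c(h_c).$$

For $\mu\in[-L-1,1]$, define a feasible vector $y$ as follows. Start with $y_1=v_0+\mu$, and take the increment $\delta_k$ if junction $k$ is on and $0$ if it is off. At heavy point $c$, the value of $y$ is

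$$Cc+v_c+\mu_c,\qquad \mu_c=\mu+\sum_{j=1}^ca_j(h_j). \tag{10}$$

We have $|v_c|\le RS$ and $|\mu_c|\le L+1$. Since $y$ is monotonic, all $|y_i|$ and all $|v_c+\mu_c|$ are at most $C(L+1)=E/N$.

Let us compute the forces. Omitting the term $y_i$ of a light point, or the rounding of a heavy weight, causes an error of at most $E/N$. The terms $v_j$ telescope by (7). Hence, for junction $k$ in column $c$,

$$\left|\,U_k-\Bigl(\frac{Qh_c}{\varphi_c}-\tau_k\Bigr)-Q\sum_{j=0}^{c-1}\frac{\mu_j}{\varphi_j\varphi_{j+1}}\right|\le E. \tag{11}$$

The same holds for $k=N$, with $c=L+1$ and $\tau_N=0$.

If $\mu=1$, then all $\mu_j\ge1$, and (11) gives $U_N\ge Q/R^2-E>0$. If $\mu=-L-1$, then all $\mu_j\le-1$, and $U_N<0$. We may therefore choose $\mu$ so that $U_N=0$.

The sum in (11) has absolute value at most $4(L+1)^2/R^2=1/(4R)$. Moreover,

$$Q/(4R)+E<Q/(2R)-1.$$

By (9), the force is thus positive at every junction that is on and negative at every junction that is off. So (3) holds, and $y=y^*$. Finally, (8) follows from (10), because $v_0=\varphi_0h_1$ and $v_L=-\varphi_{L+1}h_L$. □

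## 5 The Lower Bound

We construct a system divided into $K$ *sections*, each of which yields about $b$ data points. A path evaluates a formula at one assignment in each section. By Theorem 2.1, a section can distinguish at most about $b^2$ paths. We shall reach this limit in all sections at once, with only about $K+b^2$ updates.

Let $F$ be a formula on $n$ variables, given as a complete $g$-ary tree of depth $d\ge1$. Its leaves, at level 0, are variables. Its gates, at levels $1,\dots,d$, are arbitrary Boolean functions of their $g\ge2$ children. Assume that $gd=o(n)$ and that $n$ is large.

Divide the variables into four groups $x^0,x^1,x^2,x^3$, of sizes $n-n_1-2n_2$, $n_1$, $n_2$, $n_2$. The numbers $n_1,n_2\ge1$ will be chosen later. Put $K=2^{n_1}$.

We encode $x^2$ and $x^3$ by residues, so that a path can read them repeatedly. Let $\kappa=\lceil2\log n\rceil$ and $q=\lceil n_2/\kappa\rceil$. By the prime number theorem, we can choose $q$ primes between $2^\kappa$ and $2^{\kappa+1}\le4n^2$. For an integer $t$, concatenate the $\kappa$ lowest bits of its residues modulo these primes, and let $\operatorname{dec}(t)$ be the first $n_2$ bits of the result. Each bit of $\operatorname{dec}(t)$ depends on $t$ modulo a single prime, which we call the prime of the corresponding variables of $x^2$ and $x^3$. Put

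$$b=2^{(\kappa+1)q}=2^{n_2+o(n)}.$$

By the Chinese remainder theorem, $\operatorname{dec}$ maps any $b$ consecutive integers onto $\{0,1\}^{n_2}$.

Let us now lay out one section. Starting at position 1, we *place* the root by the following recursive rule.

- A leaf takes the next position. If its variable belongs to $x^2$ or $x^3$ and has prime $r$, we first skip to the next position congruent to $0$ or $1$, respectively, modulo $r$.
- For a gate, we place all its children, give the next position to the gate, and then place all its children a second and a third time.

Add an empty position at each end, so that the positions are $0,\dots,\ell-1$. Then $\ell=O(n^2(3g)^d)=2^{o(n)}$. A node may have many copies. Distinct copies of gates of the same level, together with their descendants, occupy disjoint intervals.

Consider a copy of a gate at position $j_0$, and its child number $k$, where $0\le k<g$. The three copies of this child have positions $j_1<j_0<j_2<j_3$. Give them the coefficients

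$$\bigl(\theta(j_1),\theta(j_2),\theta(j_3)\bigr)=\ell^{2k}\,(j_3-j_2,\ j_1-j_3,\ j_2-j_1),$$

and define the *tent* of the child as the function

$$j\mapsto\sum_{\nu=1}^3\theta(j_\nu)\max(j-j_\nu,0).$$

The tent vanishes unless $j_1<j<j_3$, and at those integers it lies between $\ell^{2k}$ and $\ell^{2k+2}/4$. At $j_0$, each of the $g$ tents therefore exceeds the sum of the preceding ones, so their subset sums are distinct. All subset sums and all $|\theta(j)|$ are at most $A=\ell^{2g}$.

Given an assignment and a level $e\ge1$, let $z_e(j)$ be the sum of the tents of the true children, taken over all copies of gates of level $e$. These functions have four properties.

(i) The value $z_e(j)$ belongs to a set $Z_e(j)\subset[0,A]$ of at most $2^g$ subset sums, which does not depend on the assignment.

(ii) If position $j$ holds a gate of level $e$, then $z_e(j)$ determines the values of its children, and hence its own value.

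(iii) If position $j$ holds a node of level $e-1$, then $\Delta^2z_e(j)$ is $\theta(j)$ times the value of that node. At all other positions, $\Delta^2z_e(j)=0$.

(iv) The function $z_e$ vanishes at positions $0,1,\ell-2,\ell-1$.

Now take $L=K\ell$. Column $c=i\ell+j+1$ is position $j$ of section $i$, for $0\le i<K$. By (iv), property (iii) remains valid across the ends of the sections, even when different sections use different assignments.

The assignments are supplied by one more function $z_0$. It is linear within each section, and it drops between sections often enough to stay small. Put $H=\ell b\log b$. Choose integers $1\le t\le H+b$ and $0\le\xi<b$, and write $\xi=\sum_\nu\xi_\nu2^\nu$ in binary. At position $j$ of section $i$, set

$$z_0=t+J_i(\xi)+\xi j,\qquad J_i(\xi)=\ell\sum_{0\le\nu<\log b}\xi_\nu\,(2^\nu i\bmod b). \tag{12}$$

Then $0\le J_i(\xi)\le H$ and $1\le z_0\le4H$. At $c=0$ and $c=L+1$, set all of $z_0,\dots,z_d$ to zero. From the last column of section $i-1$ to the first column of section $i$, the function $z_0$ changes by $\xi-\rho_i$, where

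$$\rho_i=\ell b\sum_\nu\xi_\nu\,[\,b\text{ divides }2^\nu i\,],\qquad 1\le i<K. \tag{13}$$

Thus $\Delta^2z_0$ equals $-\rho_i$ and $\rho_i$ at these two columns. It vanishes at all remaining columns other than $1$ and $L$.

Fix values for $x^0$, common to all sections. In section $i$, complete the assignment by letting $x^1$ be the binary expansion of $i$ and

$$x^2=\operatorname{dec}\bigl(t+J_i(\xi)\bigr),\qquad x^3=\operatorname{dec}\bigl(t+J_i(\xi)+\xi\bigr). \tag{14}$$

By the rule for placing leaves, a leaf from $x^2$ or $x^3$ has as its value the corresponding bit of $\operatorname{dec}(z_0)$ at its own position.

Every pair $(x^2,x^3)$ occurs in every section for some $(\xi,t)$. Indeed, choose $t'\in(H,H+b]$ with $\operatorname{dec}(t')=x^2$, then choose $\xi$ with $\operatorname{dec}(t'+\xi)=x^3$, and put $t=t'-J_i(\xi)$.

**Theorem 5.1** *From $F$ one can construct data with $\lambda_k=1$, with $N=Kb\,2^{o(n)}$ points, and with integer entries of $O(d(n+g\log\ell))$ bits. One can also generate a sequence of operations, independent of the answers, whose answers decide whether $F$ is satisfiable. For each assignment of $x^0$, the sequence contains at most $(K+b^2)2^{o(n)}$ updates of the $p_i$ and $b^22^{o(n)}$ queries of $y_1^*$ and $y_N^*$. Up to factors $2^{o(n)}$, the construction takes time proportional to these sizes.*

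*Proof* Put $M=4AR$. For a column $c$ at position $j$, let

$$\Omega_c=\Bigl\{\sum_{e=0}^d\zeta_eM^{d-e}:\ \zeta_0\in\{1,\dots,4H\},\ \zeta_e\in Z_e(j)\text{ for }e\ge1\Bigr\}.$$

The *digits* $\zeta_e$ of an element are unique, and $4H\le|\Omega_c|\le4H2^{gd}$. Suppose that $h,h'\in\Omega_c$ differ in digit $e$, and let $e'\le e$ be the first digit in which they differ. Then

$$|h-h'|\ge M^{d-e'}\Bigl(1-\frac{A}{M-1}\Bigr)\ge\frac{M^{d-e}}2. \tag{15}$$

Suppose that column $c$ holds a node of level $e$ that is not a leaf from $x^0$. Define a bit $\chi_c(h)$, depending only on digit $e$ of $h$, as follows. For a gate, it is the value given by (ii). For a leaf from $x^2$ or $x^3$, it is the corresponding bit of $\operatorname{dec}(\zeta_0)$. For a leaf from $x^1$, it is the corresponding bit of the section number. Set

$$f_c(h)=\theta(j)M^{d-e-1}\chi_c(h)\quad\text{if }e<d,\qquad a_c(h)=\chi_c(h)\quad\text{if }e=d.$$

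All other functions $f_c$ and $a_c$ are zero. If $f_c(h)\ne f_c(h')$, then $h$ and $h'$ differ in digit $e$, and (15) gives

$$|f_c(h)-f_c(h')|\le AM^{d-e-1}=\frac{M^{d-e}}{4R}\le\frac{|h-h'|}{2R}.$$

Hence (5) holds. This system does not depend on $x^0$, $\xi$ or $t$.

Given $(x^0,\xi,t)$, define $\sigma_c$ to be $M^d\Delta^2z_0$ at column $c$, plus $\theta(j)M^{d-1}$ if the column holds a true leaf from $x^0$. The least power of two above $9HM^d$ can serve as $S$. Then $\log S=O(d(n+g\log\ell))$, and Theorem 4.1 gives data of the stated size.

By (iii), the sequence

$$h_c=\sum_{e=0}^dz_eM^{d-e}$$

is a path for this control. By (ii), the sum $\sum_ca_c(h_c)$ is the number of sections whose assignment satisfies $F$. By (iv), $h_c=M^dz_0$ at $c=1$ and $c=L$, so $h_1$ and $h_L$ are known from (12). Two queries and (8) therefore give the number of satisfying sections.

For each assignment of $x^0$, run through $\xi=0,\dots,b-1$ in increasing order, and for each $\xi$ run through all $t$. Every assignment of the variables is examined in some section. For fixed $x^0$, there are $b(H+b)=b^22^{o(n)}$ pairs $(\xi,t)$. It remains to count the changes in the control.

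- Starting a new assignment of $x^0$ changes at most $L$ entries.
- Each new pair $(\xi,t)$ may change $\sigma_1$ and $\sigma_L$.
- The other changes come from (13). Bit $\xi_\nu$ flips fewer than $b/2^\nu$ times. It affects only those $\rho_i$ for which $i$ is a multiple of $b/2^\nu$, and there are fewer than $K2^\nu/b$ of these. Each $\rho_i$ enters two entries, so all bits together cause at most $2K\log b$ changes.

These entries can be listed directly, and each change costs $O(\log S)$ updates. The stated bounds follow. □

We can now prove the main result. We use the theorem of Spira [14] that a formula of size $m$ can be converted, in polynomial time, into an equivalent binary formula of depth $O(\log m)$.

**Theorem 5.2** *Let $0\le u<2/3$ and $\varepsilon>0$. Suppose that a data structure for (1), (2) has polynomial preprocessing time, amortized update time $O(N^u)$ and amortized query time $O(N^{1-u/2-\varepsilon})$. It need only handle $\lambda_k=1$, updates of the $p_i$, and queries of $y_1^*$ and $y_N^*$. Then there is $\gamma>0$ for which the following statements hold.*

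(a) *If the bounds hold for integers of $(\log N)^2$ bits, then satisfiability of formulas of size $2^{o(n)}$ can be decided in time $O(2^{(1-\gamma)n})$. Thus (F) is false.*

(b) *If the bounds hold, with the same exponents, for integers of any fixed multiple of $\log N$ bits, then the same running time is attained for formulas of polynomial size.*

*A randomized structure with bounded error gives a randomized satisfiability algorithm with bounded error.*

*Proof* Balance the formula, and pad it to a complete binary tree with gates that copy one argument. In case (a), take $g=2$ and $d=o(n)$. In case (b), pad further if necessary and merge every $\lfloor\frac12\log n\rfloor$ levels into one. This gives $g\le\sqrt n$, $d=O(1)$ and $\log\ell=O(\log n)$. The integers of Theorem 5.1 have $o(n^2)$ bits in the first case and $O(n)$ bits in the second.

Let the preprocessing time be $O(N^{c_0})$ with $c_0\ge1$, and put $\eta=1/(2c_0)$. Choose a rational $\alpha$ with

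$$u/2<\alpha<\min\{1/3,\ u/2+\varepsilon\},$$

and set $n_1=\lfloor(1-\alpha)\eta n\rfloor$ and $n_2=\lfloor\alpha\eta n\rfloor$. Then

$$N=2^{\eta n+o(n)},\qquad K=N^{1-\alpha+o(1)},\qquad b=N^{\alpha+o(1)}.$$

The integers therefore have the permitted length, and preprocessing takes time $2^{n/2+o(n)}$.

Since $\alpha<1/3$, we have $b^2\le K$ for large $n$. By Theorem 5.1, the time charged to one assignment of $x^0$ is at most

$$2^{o(n)}\bigl(KN^u+b^2N^{1-u/2-\varepsilon}\bigr)=Kb^2\,2^{o(n)}\bigl(N^{u-2\alpha}+N^{\alpha-u/2-\varepsilon}\bigr).$$

There are $2^{n+o(n)}/(Kb^2)$ assignments of $x^0$. The total time is thus

$$2^{n/2+o(n)}+2^{(1-\eta\gamma_0)n+o(n)},\qquad \gamma_0=\min\{2\alpha-u,\ u/2+\varepsilon-\alpha\}>0.$$

Any positive $\gamma<\min\{1/2,\eta\gamma_0\}$ has the required property.

In the randomized case, the operations are fixed in advance and number $2^{O(n)}$. It suffices to run $O(n)$ independent copies of the structure and take the majority answer to each query. □

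### 5.1 Satisfiability Algorithm

Step 1. Build the system of Theorem 5.1 and the data of Theorem 4.1 for $\sigma=0$, and preprocess them.

Step 2. For each $x^0$, each $\xi=0,\dots,b-1$ and each $t=1,\dots,H+b$, with the loops nested in this order, perform Steps 3 and 4.

Step 3. Update the values $p_i$ that belong to changed entries of the control.

Step 4. Query $y_1^*$ and $y_N^*$. If $y_N^*-y_1^*>CL-\varphi_0h_1-\varphi_{L+1}h_L$, report that $F$ is satisfiable and stop.

Step 5. Report that $F$ is not satisfiable.

## 6 Concluding Remarks

We have shown that, for integer data of polylogarithmic bit length, weighted isotonic regression under the Lipschitz constraint can be maintained in time $\tilde O(N^{2/3})$ per update with polylogarithmic queries. Under (F), and with polynomial preprocessing, this exponent and the whole trade-off of Sect. 1 are optimal. Thus, while the running time of LPAV has been brought within a logarithmic factor of that of PAV, a comparable improvement for changing data would refute (F).

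The upper bounds and the reduction are unconditional, but the optimality statement depends on (F). The hard instances use widely differing weights and spacings, and they require answers of high relative accuracy. We do not know the best exponent when all weights are equal, or when only a coarse approximation of the fit is wanted.
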